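# Sharp limits of scalar variable damping near forbidden regions in passive Remote Center of Motion admittance control

Claude

*Autonomous unpublished manuscript*

## Abstract

Hands-on surgical robots protect sensitive tissue by barrier potentials, whose stiffness grows without bound. The Remote Center of Motion (RCM) controller of Kastritsi and Doulgeri counters the resulting oscillation by raising one gain, common to the three angular velocities, together with the repulsive torque. In this work, we determine how much a scalar gain can achieve. We use an exact two-angle reduction of the target dynamics, in which a passive spring–damper hand of anisotropy at most $\kappa$ slides the tool along the barrier at speed $\sigma$.

For a gain bounded above and away from zero, we prove that a sliding drag which grows with the load faster than $\mu_\kappa=2\sqrt\kappa/(\kappa-1)$ makes almost every motion oscillate forever with some such hand. This applies to the published gains. For every convex barrier of range $d$ and every scalar gain, stable sliding for all such hands, with damping ratio at least $\zeta$ at all loads, requires
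$$\sigma\le \frac{\mu_\kappa D_0d}{4\zeta^2m},$$
where $m$ is the target inertia and $D_0$ the free-space gain. For $\zeta\ge1/\sqrt2$, a logarithmic barrier attains this limit with local exponential stability. For gains depending on position and speed, and hands of bounded stiffness, we also find the exact infimum of the rebound after an impact.

**Keywords:** Physical Human-Robot Interaction, RCM manipulation, active constraints, variable damping, self-excited oscillation

## 1. Introduction

In hands-on minimally invasive surgery, a surgeon and a robot hold the same instrument. The robot keeps the shaft in the entry port and repels it from regions that must not be touched. The surgeon expects a light tool in free space and a calm one near those regions. These expectations conflict, because a stiff barrier needs heavy damping.

Kastritsi and Doulgeri [1] propose an admittance model that enforces both constraints, and they address this conflict by making the damping grow with the repulsive force. Passivity and constraint satisfaction are the subject of their theorem. Their remaining objective, the absence of oscillation, is supported by experiments. Every positive damping gain preserves passivity, so it may appear that a steep enough schedule would give any desired smoothness at no cost in free space.

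In this work, we show that the steepness is limited. When the tool moves along the barrier, a gain that depends on the load produces a drag that depends on the load. The barrier then behaves like a surface with friction, and a steadily moving hand can excite it as a bow excites a string. We find the exact restrictions that follow for scalar gains.

### 1.1. Related Works

Velocity-dependent damping is a standard aid to kinesthetic guidance [2]. Gains that rise when a fixture becomes active appear in [1] and, more recently, in [3]. In [4], a full damping matrix is computed from the fixture stiffness for a prescribed damping ratio.

Passivity is the usual certificate of coupled stability [5], and observed oscillations are commonly traced to its loss. The closest study for virtual fixtures is that of Tebaldi, Onfiani and Biagiotti [6], who explain limit cycles in a scalar model with a spring–damper hand, joint elasticity, delay and saturation. Oscillation caused by a deliberately asymmetric stiffness is analyzed in [7]. In our setting the robot is ideal and passive, and the stiffness matrices of the hand and the barrier are symmetric.

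The underlying mechanism is known in contact mechanics. Klarbring [8] found that frictional contact degenerates when the friction coefficient exceeds a ratio of entries of the support stiffness; see also [9]. Friction-induced mode coupling is described in [10]. The first statement of our Theorem 1 is Klarbring's condition transferred to variable damping. Damping proportional to the elastic force is due to Hunt and Crossley [11], and its rate-independent counterpart to Reid [12]. Our extremal damping laws are of these two types. To our knowledge, their optimality, and the bounds below over all convex barriers and scalar gains, are new.

### 1.2. Contributions

The results concern the two-angle motions of Section 4.1 and linear spring–damper hands.

(i) We give a threshold above which a gain lying between two positive constants sustains oscillation with some passive hand. For the scheme of [1] with a single cloud point, such a hand exists at every positive speed. With the published gains, anisotropy $4$ suffices above $0.12$ rad/s.

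(ii) We prove an inequality between inertia, free-space damping, barrier range, load range, damping ratio and sliding speed. For damping ratios of at least $1/\sqrt2$, it decides exactly which specifications a scalar gain can meet with locally stable sliding. Its version for unlimited loads extends, up to a factor close to one for narrow barriers, to unequal diagonal gains depending on position and speed.

(iii) For scalar gains depending on position and speed, we find the infimum of the rebound compatible with stable sliding for hands of bounded stiffness. It vanishes at all impact speeds if and only if $\kappa\le3+2\sqrt2$.

Section 2 states the problem and Section 3 recalls the controller. Section 4 contains the theorems and their proofs, and Section 5 evaluates them for the parameters of [1]. Section 6 concludes.

## 2. Problem Description

Consider a robot that reproduces its target admittance exactly, with the RCM constraint satisfied and away from singularities. The user leans the tool against the barrier and moves it at a constant rate in a direction that leaves the clearance unchanged. We call this motion a *slide*. Examples are twisting the tool about its shaft and sweeping it around a rotationally symmetric region.

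The hand is modeled as a spring and a damper, as in [6], attached to an anchor that moves at constant velocity. Its parameters are unknown to the controller. The designer is given the target inertia, the free-space damping and the range of the barrier, and chooses the potential and the damping law. The objectives are the following:

- slides should be stable for all hands up to a given anisotropy;
- small motions towards and away from the barrier should be well damped during a slide;
- a released tool that strikes the barrier should rebound as little as possible.

We ask how far each of the last two objectives is compatible with the first.

## 3. Background

### 3.1. Target dynamics under the RCM constraint

The free velocities in [1] are the insertion rate, the angular velocity $\boldsymbol\omega$ of the tool and the redundant velocities. The angular part of the target model is
$$m\dot{\boldsymbol\omega}+\mathbf D_\omega\boldsymbol\omega=\boldsymbol\tau_r+\boldsymbol\tau_h,\tag{1}$$
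where $\boldsymbol\tau_r$ and $\boldsymbol\tau_h$ are the repulsive and human torques about the port. In [1], $m=1$ and $\mathbf D_\omega$ is diagonal in the base frame. Its entries are chosen equal, so that $\mathbf D_\omega=D\mathbf I$ with a *scalar gain* $D$.

### 3.2. Artificial potential and variable damping

A cloud point at distance $\varrho$ from the axis of a tool of radius $r$ contributes the potential
$$V=\frac k2\ln^2\frac1{1-\xi^2},\qquad \xi=\frac{(d_0+d_c+r-\varrho)_+}{d_0},\tag{2}$$
where $d_c$ is the radius of its covering sphere, $d_0$ is the range of influence and $s_+=\max\{s,0\}$. The angular gain is
$$D=D_c+Qe^{-M\|\boldsymbol\omega\|}+D_r(\|\boldsymbol\tau_r\|),\qquad D_r(z)=G\big(1-e^{-Cz^2}\big).\tag{3}$$

## 4. The Limits of the Variable Damping Scheme

### 4.1. Sliding dynamics

Let $\mathbf a\perp\mathbf b$ be fixed unit vectors. Suppose that the user holds the insertion depth and guides the orientation as a universal joint would:
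$$\mathbf R=\mathrm{Rot}(\mathbf a,\alpha)\,\mathrm{Rot}(\mathbf b,\vartheta)\,\mathbf R_0 .$$
With $\mathbf b_\alpha=\mathrm{Rot}(\mathbf a,\alpha)\mathbf b$, we have
$$\boldsymbol\omega=\dot\alpha\mathbf a+\dot\vartheta\mathbf b_\alpha,\qquad
\dot{\boldsymbol\omega}=\ddot\alpha\mathbf a+\ddot\vartheta\mathbf b_\alpha+\dot\alpha\dot\vartheta\,\mathbf a\times\mathbf b_\alpha .$$
The guiding torque is along $\mathbf a\times\mathbf b_\alpha$ and does no work. In the following two cases the potential depends on only one of the angles. We call that angle $x$ and the other $y$.

- *Twisting.* The vector $\mathbf b_\alpha$ is the tool axis and $(x,y)=(\alpha,\vartheta)$. The point cloud is arbitrary.
- *Sweeping.* The potential is symmetric about the line through the port along $\mathbf a$, and $(x,y)=(\vartheta,\alpha)$.

We measure $x$ from contact and let it range over $(0,\infty)$, so no further obstacle is met. We consider gains that, like (3), do not depend on $y$. Projecting (1) on $\mathbf a$ and $\mathbf b_\alpha$ gives, exactly,
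$$m\ddot{\mathbf q}+D(x,\dot{\mathbf q})\,\dot{\mathbf q}=z(x)\mathbf e_1+\mathbf F_h,\qquad \mathbf q=(x,y),\tag{4}$$
with $\|\dot{\mathbf q}\|=\|\boldsymbol\omega\|$. Here $z=-V'$ is the *load*, and $K=-z'$ is the barrier stiffness. The same equation describes a Cartesian admittance at a flat virtual wall.

A *design of range $d$* is a pair $(V,D)$ with the following properties:

- $V$ is convex, vanishes for $x\ge d$ and tends to infinity as $x\to0$. The load $z$ is locally Lipschitz on $(0,\infty)$ and $C^1$ on $(0,d)$.
- $D$ is positive, locally Lipschitz and independent of $x$ for $x\ge d$. It is $C^1$ where $0<x<d$ and $\dot{\mathbf q}\ne0$.

In particular, $K\ge0$ and $z\to\infty$ as $x\to0$. The pair (2), (3) is a design when the cloud is one point alongside the shaft, in the plane in which $x$ moves the shaft. Indeed, $\varrho$ is then a concave function of $x$ within the range, and (2) is convex and increasing in $\xi$.

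The slide at clearance $x^*\in(0,d)$ and speed $\sigma>0$ is $\mathbf q^*(t)=(x^*,\sigma t)$. Define the *drag*
$$f(x,\sigma)=\sigma D(x,\sigma\mathbf e_2).$$
With $\boldsymbol\delta=\mathbf q-\mathbf q^*$, the hand exerts
$$\mathbf F_h=\mathbf F_0-\mathbf K_h\boldsymbol\delta-\mathbf B_h\dot{\boldsymbol\delta},\qquad \mathbf F_0=\big(-z(x^*),\,f(x^*,\sigma)\big).\tag{5}$$
The matrices $\mathbf K_h=(k_{ij})$ and $\mathbf B_h$ are symmetric positive definite, and $\mathbf F_0$ is a constant offset of the spring's anchor. For $\kappa>1$, a *$\kappa$-hand* is one in which both matrices have condition number at most $\kappa$.

The linearization of (4), (5) about the slide is
$$m\ddot{\boldsymbol\delta}+\mathbf B\dot{\boldsymbol\delta}+\left(\mathbf K_h+\begin{bmatrix}K&0\\ f_x&0\end{bmatrix}\right)\boldsymbol\delta=0,\qquad
\mathbf B=(b_{ij})=\mathbf B_h+\begin{bmatrix}D&0\\ \sigma\,\partial D/\partial\dot x&f_\sigma\end{bmatrix},\tag{6}$$
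where $f_x,f_\sigma$ are partial derivatives. Its characteristic polynomial has leading coefficient $m^2$, and its two lowest coefficients are
$$\begin{aligned}
a_0&=\det\mathbf K_h+Kk_{22}-f_xk_{12},\\
a_1&=J+Kb_{22}-f_xb_{12},\qquad J=\operatorname{tr}(\operatorname{adj}(\mathbf B)\mathbf K_h).
\end{aligned}\tag{7}$$
We call the slide *stable* if all roots have negative real part, and *unstable* if some root has positive real part. The lower bounds will assume only that slides are not unstable. The constructions will make them stable.

The following elementary lemma is a form of Wielandt's inequality [13]. Put
$$\mu_\kappa=\frac{2\sqrt\kappa}{\kappa-1}.$$

**Lemma 1.** *A symmetric positive definite $2\times2$ matrix $\mathbf A$ of condition number at most $\kappa$ satisfies*
$$\mu_\kappa|A_{12}|\le\min\{A_{11},A_{22}\},\qquad \det\mathbf A\ge A_{11}A_{22}/\kappa .$$
*Both inequalities persist when a nonnegative diagonal matrix is added. The equality $\mu_\kappa|A_{12}|=A_{22}$ occurs with either sign of $A_{12}$.*

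*Proof.* Scale the eigenvalues to $1$ and $\lambda\in[1,\kappa]$. For some angle $\theta$,
$$A_{12}=(\lambda-1)\sin\theta\cos\theta,\qquad A_{22}=\cos^2\theta+\lambda\sin^2\theta\ge2\sqrt\lambda\,|\sin\theta\cos\theta|,$$
and the same bound holds for $A_{11}$. Since $(\lambda-1)/\sqrt\lambda$ is increasing, the first inequality follows. Equality holds for $\lambda=\kappa$ and $\tan\theta=\pm\kappa^{-1/2}$.

Next, $A_{11}A_{22}\le(1+\lambda)^2/4\le\lambda^2\le\kappa\det\mathbf A$. This is equivalent to $A_{12}^2\le(1-1/\kappa)A_{11}A_{22}$, so both inequalities survive an increase of the diagonal. ∎

### 4.2. Self-excited oscillation

**Theorem 1.** *Suppose that a design satisfies*
$$|f_x(x^*,\sigma)|>\mu_\kappa K(x^*)\tag{8}$$
*at some slide. Then the following statements hold for (4), (5).*

1. *There are $\kappa$-hands of arbitrarily small stiffness for which the slide is unstable.*
2. *If $D$ lies between two positive constants, there are a $\kappa$-hand and a number $\eta>0$ with the following property. Every motion has $\boldsymbol\delta,\dot{\boldsymbol\delta}$ bounded and $x$ bounded away from zero, and for Lebesgue almost every initial state*
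$$\limsup_{t\to\infty}x(t)-\liminf_{t\to\infty}x(t)\ge\eta .$$

*Proof.* Take $\mathbf A$ from Lemma 1 with $A_{22}=\mu_\kappa|A_{12}|$ and $f_xA_{12}\ge0$. By (8),
$$KA_{22}-f_xA_{12}=|A_{12}|\,(\mu_\kappa K-|f_x|)<0.\tag{9}$$
For $\mathbf K_h=\varepsilon\mathbf A$ with $\varepsilon$ small, (7) gives $a_0<0$. There is then a positive real root, whatever $\mathbf B_h$ is. This proves statement 1.

For statement 2, take $\mathbf B_h=\mathbf A/\varepsilon$ and $\mathbf K_h=k_h\mathbf I$ with $k_h=\varepsilon^2$. Then
$$a_1=\varepsilon^{-1}(KA_{22}-f_xA_{12})+O(1),$$
and we fix $\varepsilon$ so small that $a_1<0$. A real polynomial with positive leading coefficient and all roots in the closed left half-plane has nonnegative coefficients. Hence the slide is unstable. We now combine instability with boundedness, a standard route to oscillation [14].

*Boundedness.* Put
$$\tilde V(x)=V(x)-V(x^*)+z(x^*)(x-x^*).$$
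Convexity gives $0\le\tilde V\le\delta_1\tilde V'$. The closed loop is the autonomous system
$$m\ddot{\boldsymbol\delta}+\mathbf N\dot{\boldsymbol\delta}+k_h\boldsymbol\delta+\tilde V'(x)\mathbf e_1=\mathbf g,\tag{10}$$
where $\mathbf N=\mathbf B_h+D\mathbf I$ and $\mathbf g=(f(x^*,\sigma)-\sigma D)\mathbf e_2$. Both $\mathbf N$ and $\mathbf g$ are bounded, and $\mathbf N$ is uniformly positive definite. For small $\nu>0$, the function
$$W=\tfrac m2\|\dot{\boldsymbol\delta}\|^2+\tfrac{k_h}2\|\boldsymbol\delta\|^2+\tilde V+\nu m\,\boldsymbol\delta^{\mathrm T}\dot{\boldsymbol\delta}$$
is comparable to $\|\dot{\boldsymbol\delta}\|^2+\|\boldsymbol\delta\|^2+\tilde V$. Its sublevel sets are therefore compact subsets of $\{x>0\}$. Its derivative is
$$\dot W=-\dot{\boldsymbol\delta}^{\mathrm T}(\mathbf N-\nu m\mathbf I)\dot{\boldsymbol\delta}-\nu k_h\|\boldsymbol\delta\|^2-\nu\delta_1\tilde V'-\nu\boldsymbol\delta^{\mathrm T}\mathbf N\dot{\boldsymbol\delta}+\mathbf g^{\mathrm T}(\dot{\boldsymbol\delta}+\nu\boldsymbol\delta).$$
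For $\nu$ small enough, Young's inequality yields $\dot W\le-c_1W+c_2$ with $c_1,c_2>0$. Thus every motion exists for all $t\ge0$, and all limit sets lie in one compact set.

*Invariant sets of constant clearance.* Let $\Gamma$ be a nonempty compact invariant set on which $x$ is constant. On $\Gamma$, the first row of (10) reads
$$\varepsilon^{-1}A_{12}\dot\delta_2+k_h\delta_1+\tilde V'(x)=0.$$
Since $A_{12}\neq0$, the rate $\dot\delta_2$ is constant, and boundedness makes it zero. Multiplying the row by $\delta_1$ gives $\delta_1=0$. Then $\mathbf g=0$, and the second row gives $\delta_2=0$. Hence $\Gamma=\{0\}$.

*Amplitude.* We use the center-stable manifold theorem [15, Theorem III.7] in the following form. An equilibrium of a $C^1$ vector field with an eigenvalue of positive real part has an open neighborhood $U$ such that all states whose forward orbits stay in $U$ lie in a Lipschitz submanifold $\mathcal W$ of positive codimension.

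There is an $\eta>0$ such that every limit set on which $x$ varies by less than $\eta$ lies in $U$. Otherwise, take limit sets not contained in $U$ on which the variation of $x$ tends to zero. A subsequence converges in the Hausdorff metric. Its limit is compact and invariant, has constant $x$, and is not contained in $U$. This contradicts the previous step.

Consequently, a motion with $\limsup x-\liminf x<\eta$ eventually stays in $U$, and it lies in $\mathcal W$ at some integer time. The flow maps are locally bi-Lipschitz and $\mathcal W$ is a null set. The initial states of such motions therefore form a null set. ∎

**Remark 1.** For the law (3), $f_x=-\sigma D_r'(z)K$, so $\sigma D_r'(z)$ plays the role of a friction coefficient. For one cloud point, $z$ takes every positive value, with $K>0$. Since $\max D_r'=G\sqrt{2C/e}$, Theorem 1 applies at some load whenever
$$\sigma\,G\sqrt{2C/e}>\mu_\kappa.\tag{11}$$
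For any $\sigma,G,C>0$, this holds once $\kappa$ is large enough. Near the threshold, the hand in statement 2 may need a heavy damper. There is no conflict with passivity, because the energy comes from the moving anchor.

**Remark 2.** Statement 1 does not depend on the angular guide. In the twisting case, release the third angle $\phi$ by writing
$$\mathbf R=\mathrm{Rot}(\mathbf a,x)\mathrm{Rot}(\mathbf a\times\mathbf b,\phi)\mathrm{Rot}(\mathbf b,y)\mathbf R_0.$$
Let the potential be $C^2$ and even in $\phi$, and use (5) with $3\times3$ matrices. When $\dot x=\dot\phi=0$ and $\dot y=\sigma$, the vector $\boldsymbol\omega$ is constant and along the shaft. So inertia adds nothing to the linearized stiffness, and the drag has no $\phi$ component. For a block-diagonal hand, the constant coefficient is then $a_0(k_{33}+V_{\phi\phi})$. If $V_{\phi\phi}\ge0$, it is negative for the stiffness $\varepsilon\mathbf A$ extended by one of its eigenvalues. If $V_{\phi\phi}<0$, it is negative for the stiffness $\varepsilon\mathbf I$.

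### 4.3. The speed limit and the optimal design

If $\dot y$ is held at $\sigma$ and the hand applies a constant load, small changes of the clearance obey
$$m\ddot\delta_1+D(x,\sigma\mathbf e_2)\dot\delta_1+K(x)\delta_1=0.$$
We say that the slide has *damping ratio at least $\zeta$* if $D(x,\sigma\mathbf e_2)^2\ge4\zeta^2mK(x)$. For $\zeta=1$, this means that the barrier does not ring.

The constructions need a stability test that covers many hands at once.

**Lemma 2.** *Let $D$ depend on the velocity only through its norm. Suppose that at a slide $f_\sigma>0$ and $f_x=-\mu K$ with $0\le\mu\le\mu_\kappa$. For a $\kappa$-hand, put*
$$T=\operatorname{tr}\mathbf B,\quad S=\operatorname{tr}\mathbf K_h,\quad \beta_1=b_{11}-\mu b_{12},\quad\beta_2=b_{22}+\mu b_{12}.$$
*Then $\beta_1,\beta_2\ge0$, and the slide is stable if either $f_x=0$ or*
$$\frac{K^2\beta_1\beta_2}{T^2}+\frac{(K\beta_2+J)\det\mathbf B}{mT}>KS.\tag{12}$$

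*Proof.* Here $\mathbf B=\mathbf B_h+\operatorname{diag}(D,f_\sigma)$. Lemma 1 gives $\beta_1,\beta_2\ge0$ and $0\le k_{22}+\mu k_{12}\le S$. If $f_x=0$, all matrices in (6) are symmetric positive definite, so the slide is stable.

Otherwise, divide (6) by $m$ to reduce to $m=1$. The characteristic polynomial is $s^4+Ts^3+a_2s^2+a_1s+a_0$, with the positive coefficients
$$a_2=K+S+\det\mathbf B,\qquad a_1=K\beta_2+J,\qquad a_0=\det\mathbf K_h+K(k_{22}+\mu k_{12}).$$
By the Routh–Hurwitz criterion, stability is equivalent to $(a_1/T)(a_2-a_1/T)>a_0$.

The matrix $\operatorname{adj}(\mathbf B)/T$ is positive definite with trace one. Hence $j=J/T$ lies between the eigenvalues of $\mathbf K_h$, and $j(S-j)\ge\det\mathbf K_h$. Using $\beta_1+\beta_2=T$ and discarding nonnegative terms,
$$\begin{aligned}
\frac{a_1}T\Big(a_2-\frac{a_1}T\Big)&=\Big(\frac{K\beta_2}T+j\Big)\Big(\frac{K\beta_1}T+\det\mathbf B+S-j\Big)\\
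&\ge\frac{K^2\beta_1\beta_2}{T^2}+\frac{(K\beta_2+J)\det\mathbf B}T+\det\mathbf K_h .
\end{aligned}$$
Since $a_0\le\det\mathbf K_h+KS$, condition (12) suffices. ∎

**Theorem 2.** *Fix positive $m,d,D_0,\sigma,\zeta$, an anisotropy $\kappa>1$ and a load range $\bar z\in(0,\infty]$.*

1. *Let a design of range $d$ have free-space gain $D(d,\sigma\mathbf e_2)=D_0$. Suppose that every slide of speed $\sigma$ and load less than $\bar z$ has damping ratio at least $\zeta$ and is unstable for no $\kappa$-hand. Then*
$$\boxed{\ \frac{4\zeta^2m}{D_0d}\le\frac{\mu_\kappa}{\sigma}+\frac{D_0}{\bar z}\ }\tag{13}$$
*and the inequality is strict if $\bar z<\infty$.*

2. *Conversely, let $\zeta\ge1/\sqrt2$ and let (13) hold, strictly if $\bar z<\infty$. Then there is a design of range $d$ and free-space gain $D_0$ for which every slide of speed at most $\sigma$ and load less than $\bar z$ has damping ratio $\zeta$ and is stable for every $\kappa$-hand.*

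3. *For $\bar z=\infty$, such a design is given on $(0,d]$ by*
$$V(x)=\frac{D_0^2d^2}{4\zeta^2m}\Big(\ln\frac dx-1+\frac xd\Big),\qquad D(x)=\frac{D_0d}x.\tag{14}$$
*Any design with equality in statement 1 has this potential, and this gain at the velocity $\sigma\mathbf e_2$. If $\zeta\ge1$, a tool that enters the range of (14) with $\mathbf F_h=0$ never leaves it, whatever its entry speed.*

*Proof.* Put $\gamma=\mu_\kappa/\sigma$ and $\bar x=\inf\{x:z(x)<\bar z\}$. Then $\bar x>0$ exactly when $\bar z<\infty$. By Theorem 1, $-f_x\le\mu_\kappa K$ on $(\bar x,d)$. Integrating from $x$ to $d$ gives $D(x,\sigma\mathbf e_2)\le D_0+\gamma z(x)$. Therefore
$$-4\zeta^2m\,z'\le D^2\le(D_0+\gamma z)^2\quad\text{on }(\bar x,d).\tag{15}$$
Dividing by the right-hand side and integrating yields
$$d-\bar x\ge4\zeta^2m\int_0^{\bar z}\frac{dz}{(D_0+\gamma z)^2}=\frac{4\zeta^2m}{D_0(\gamma+D_0/\bar z)}.\tag{16}$$
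This proves statement 1. Equality in (13) forces $\bar z=\infty$ and equality throughout (15). The solution of these equations with $z(d)=0$ is (14).

For statement 2, let $D=D_0+\gamma z$, and define $z$ by $-4\zeta^2mz'=D^2$ and $z(d)=0$.

- If $\bar z=\infty$, take $\gamma=4\zeta^2m/(D_0d)\le\mu_\kappa/\sigma$. This gives (14).
- If $\bar z<\infty$, take $\gamma=\mu_\kappa/\sigma$. By the integral in (16), the load reaches $\bar z$ at some $\bar x>0$. Continue $z$ and $D$ below $\bar x$ in any way that gives a design.

Consider a slide of speed $\sigma'\le\sigma$ and load less than $\bar z$. Lemma 2 applies with $\mu=\gamma\sigma'$ and $\mathbf B=\mathbf B_h+D\mathbf I$. Both eigenvalues of $\mathbf B$ exceed $D$, so $J>DS$ and $\det\mathbf B/T>D/2$. Hence
$$\frac{J\det\mathbf B}{mT}>\frac{D^2S}{2m}=2\zeta^2KS\ge KS,$$
and (12) holds.

It remains to prove the last claim of statement 3. For (14), $z=D_0D(d-x)/(4\zeta^2m)$. The quantity $w=\dot x-D_0(d-x)/(2m)$ is negative at entry. Wherever $w=0$ and $x<d$,
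$$m\dot w=\frac{D_0(d-x)}{4m}\Big(\frac D{\zeta^2}-2D+D_0\Big)<0,$$
because $\zeta\ge1$ and $D>D_0$. Thus $\dot x<D_0(d-x)/(2m)$ as long as $x<d$, and $x$ cannot return to $d$ in finite time. ∎

**Remark 3.** For a constant gain, the same calculation gives (13) without the term $\mu_\kappa/\sigma$. That term is therefore the whole benefit available from a scalar schedule, however it depends on position and velocity.

### 4.4. Extension to Unequal Diagonal Gains

The target model of [1] admits $\mathbf D_\omega=\operatorname{diag}(D_1,D_2,D_3)$ in the base frame. Let each $D_i$ be a positive function of $x$ and $\|\boldsymbol\omega\|$, with the regularity required of a design. Consider twisting with
$$\mathbf a=(1,1,0)/\sqrt2,\qquad\mathbf b=(1,-1,0)/\sqrt2,$$
with contact at $x=\alpha=0$ and $d<\pi/2$. In (4), the scalar gain becomes the symmetric matrix with entries
$$d_{11}=\tfrac12(D_1+D_2),\qquad d_{12}=\tfrac12(D_1-D_2)\cos x,\qquad d_{22}=d_{11}\cos^2x+D_3\sin^2x .$$
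At speed $\sigma$, the drag is $f=\sigma d_{22}$. The normal motion has damping $d_{11}$ and stiffness $\tilde K=-\partial_x(z-\sigma d_{12})$, and these define its damping ratio.

**Corollary 1.** *In this configuration, let the free-space gains at speed $\sigma$ be at most $D_0$. If every slide of speed $\sigma$ has damping ratio at least $\zeta$ and is unstable for no $\kappa$-hand, then*
$$\sigma\le\frac{\mu_\kappa D_0d}{4\zeta^2m\cos^4d}.$$

*Proof.* The formula for $a_0$ in (7) holds with $\tilde K$ in place of $K$, and (9) does not use the sign of $K$. Hence $|f_x|\le\mu_\kappa\tilde K$. Since $4\zeta^2m\tilde K\le d_{11}^2$ and $d_{11}\le f/(\sigma\cos^2d)$,
$$\partial_x(1/f)\le\frac{\mu_\kappa}{4\zeta^2m\sigma^2\cos^4d}.\tag{17}$$
If $f$ were bounded on $(0,d)$, then $d_{11}$, $d_{12}$ and $\tilde K$ would be bounded, and so would $z$. This is impossible, so $1/f\to0$ along a sequence $x\to0$. Integrate (17) from the points of this sequence to $d$, and use $f(d,\sigma)\le\sigma D_0$. ∎

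### 4.5. Rebound

We now drop the requirement on the damping ratio and consider impacts. Let the scalar gain depend on $x$ and on the speed $\|\dot{\mathbf q}\|$, as (3) does. A released tool ($\mathbf F_h=0$) enters at $x=d$ with $\dot{\mathbf q}=-u\mathbf e_1$. Denote its exit speed by $u^+$, with $u^+=0$ if it never exits. Put
$$\Delta=\frac{D_0d}m,\qquad r_\kappa=\sqrt{\frac{(1-\mu_\kappa)_+}{1+\mu_\kappa}},\qquad R_\kappa(u)=\big(r_\kappa(u-\Delta)-\Delta\big)_+ .$$

**Theorem 3.** *Fix $v,\bar S>0$, and let $\mathcal H$ be the set of $\kappa$-hands with $\operatorname{tr}\mathbf K_h\le\bar S$. The following statements hold for designs of range $d$ whose gain depends on position and speed.*

1. *Suppose that, at all speeds up to $v$, the free-space gain is at most $D_0$ and no slide is unstable for a hand in $\mathcal H$. Then $u^+\ge R_\kappa(u)$ for all $0<u\le v$.*
2. *For every $\varepsilon>0$, there is a design with free-space gain $D_0$ for which all slides, at all speeds, are stable for all hands in $\mathcal H$, and $u^+\le R_\kappa(u)+\varepsilon$ for all $0<u\le v$.*

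*Proof.* For statement 1, write $\mu=\mu_\kappa$. We may assume $R_\kappa(u)>0$, so that $\mu<1$ and $u>\Delta$. During the impact $\dot y=0$. The energy does not increase, so the speed $\sigma=|\dot x|$ is at most $u$, and $x$ is bounded away from zero. Theorem 1, integrated in $x$, gives
$$f(x,\sigma)\le D_0\sigma+\mu z(x).\tag{18}$$

On the way in, $m\dot\sigma=-z-f$ and $\dot V=z\sigma$. Let $w=\sigma-D_0x/m$, which starts at $u-\Delta$. By (18), $m\dot w\ge-(1+\mu)z$. While $w>0$ we have $w\le\sigma$, and so
$$\frac{d}{dt}\Big(\frac m2w^2+(1+\mu)V\Big)\ge0 .$$
In this phase $\sigma\ge D_0x/m$ is bounded below, so $w$ reaches zero in finite time. At that time $V>0$, and hence $z>0$. The tool therefore stops in finite time, at a point $x_1$ with
$$V(x_1)\ge\frac{m(u-\Delta)^2}{2(1+\mu)}.\tag{19}$$

From then on $\dot x\ge0$, because $m\ddot x+D\dot x=z\ge0$. Now let $w=\sigma+D_0(x-x_1)/m\ge\sigma$. By (18), $m\dot w\ge(1-\mu)z$, and therefore
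$$\frac m2w^2\ge(1-\mu)\big(V(x_1)-V(x)\big).\tag{20}$$
Suppose that the tool never reaches $d$. Since $w$ is bounded, $z$ tends to zero, and then so does $V$. Now (19) and (20) give $\liminf\sigma\ge R_\kappa(u)>0$, a contradiction. So the tool reaches $d$, where (19) and (20) give $u^+\ge R_\kappa(u)$.

For statement 2, choose $0<\mu<\min\{1,\mu_\kappa\}$, $\sigma_0>0$ and $0<h<d$. Let $\psi$ be a $C^1$ function that vanishes on $[0,1]$ and satisfies $0\le\psi'\le1$ and $\psi(z)\ge z-2$. Define a design by
$$z(x)=\Big(\frac hx-1\Big)_+^2,\qquad f(x,\sigma)=D_0\sigma+\mu\,\psi(z)\tanh\frac\sigma{\sigma_0}.\tag{21}$$

*Stability.* We have
$$D_0\le f_\sigma,\qquad D_0\le D\le D_0+z/\sigma_0,\qquad f_x=-\mu'K\ \text{ with }\ 0\le\mu'\le\mu.$$
If $z\le1$, then $f_x=0$ and Lemma 2 gives stability. Let $z>1$, and put $c=1-\mu/\mu_\kappa>0$. By Lemma 1,
$$\beta_1\ge cb_{11},\qquad\beta_2\ge cb_{22},\qquad\det\mathbf B\ge b_{11}b_{22}/\kappa .$$
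Also $b_{11}b_{22}/T\ge D_0/2$. The left-hand side of (12), divided by $K$, is thus at least
$$\frac{c^2D_0}2\Big(\frac KT+\frac{b_{22}}{m\kappa}\Big)\ge c^2D_0\sqrt{\frac{Kb_{22}}{m\kappa T}}.\tag{22}$$
From $b_{11}\le\kappa b_{22}+D$ and $b_{22}\ge D_0$, we get $T/b_{22}\le Lz$ with $L=\kappa+2+1/(\sigma_0D_0)$. Moreover,
$$K=2\sqrt z\,(1+\sqrt z)^2/h\ge8z/h.$$
Hence (22) is at least $c^2D_0\sqrt{8/(m\kappa Lh)}$. For small $h$ this exceeds $\bar S$, uniformly in the slide and the hand.

*Rebound.* Each crossing of $[h,d]$ lowers the speed by $\Delta_h=D_0(d-h)/m$. If $u\le\Delta_h$, there is no rebound. Otherwise the tool reaches $x=h$ with speed $u_1=u-\Delta_h$.

Choose $N>0$, and put $\sigma_1=N\sigma_0$ and $\mu_1=\mu\tanh N$. At speeds of at least $\sigma_1$, we have $f\ge\mu_1z-2$. The speed decreases on the way in. Splitting the energy balance at the speed $\sigma_1$ bounds the largest potential by
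$$V_{\max}\le\frac{mu_1^2/2+2h}{1+\mu_1}+\frac m2\sigma_1^2 .$$
Suppose that the tool returns to $x=h$ with speed $u_2$. Either $u_2\le\sigma_1$, or we apply the energy balance from the last instant at which the speed was $\sigma_1$. In both cases
$$\frac m2u_2^2\le\frac m2\sigma_1^2+(1-\mu_1)V_{\max}+2h .$$
Consequently,
$$u_2^2\le\frac{1-\mu_1}{1+\mu_1}u_1^2+2\sigma_1^2+\frac{8h}m,\qquad u^+=(u_2-\Delta_h)_+ .$$
Choose first $\mu$ close to $\min\{1,\mu_\kappa\}$ and $N$ large, then $\sigma_0$ small, and finally $h$ small. This gives $u^+\le R_\kappa(u)+\varepsilon$ uniformly for $u\le v$. ∎

**Remark 4.** We have $r_\kappa>0$ exactly when $\kappa>3+2\sqrt2$. Above this anisotropy, every design in statement 1 rebounds when $(1+1/r_\kappa)\Delta<u\le v$. The designs (21) use very thin, stiff barriers. They identify the infimum and are not intended for sampled implementation.

### 4.6. Directional Damping

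The limits arise because added normal damping also resists the slide. For comparison, we record that they disappear for damping along the normal only, as in the contact model of [11]. Keep any potential of Section 4.1, and replace the damping force in (4) by
$$D_0(\|\dot{\mathbf q}\|)\,\dot{\mathbf q}+b(x)\,\dot x\,\mathbf e_1,\tag{23}$$
where $D_0>0$ and $b\ge0$ are locally Lipschitz.

**Proposition 1.**

1. *If $\sigma D_0(\sigma)$ is nondecreasing, then for every slide and every hand (5), of any anisotropy, all motions converge to the slide.*
2. *If $D_0$ is constant and, on $(0,d)$,*
$$b\ge\max\Big\{2\zeta\sqrt{mK}-D_0,\ \frac{mz}{D_0(d-x)}\Big\},$$
*then all slides have damping ratio at least $\zeta$, and $u^+=0$ for all $u$.*

*Proof.* The first term of (23) is the gradient of a convex function of $\dot{\mathbf q}$, so it is monotone. Hence
$$E=\tfrac m2\|\dot{\boldsymbol\delta}\|^2+\tfrac12\boldsymbol\delta^{\mathrm T}\mathbf K_h\boldsymbol\delta+\tilde V$$
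satisfies $\dot E\le-\dot{\boldsymbol\delta}^{\mathrm T}\mathbf B_h\dot{\boldsymbol\delta}$. The function $E$ has compact sublevel sets and a single critical point. LaSalle's principle gives statement 1.

In statement 2, the damping ratio is immediate. The quantity $w=\dot x-D_0(d-x)/m$ is negative at entry and satisfies $m\dot w=z-b\dot x\le-bw$ while $x<d$. It stays negative, so $x$ never returns to $d$. ∎

For a single contact, (23) adds to $\mathbf D_\omega$ a positive semidefinite matrix of rank one along $\boldsymbol\tau_r$. This preserves passivity, but the matrix is in general not diagonal in the base frame.

## 5. Numerical Results

This section evaluates the formulas above; no experiment was performed. In SI units, the parameters of [1] are $m=1$, $k=0.01$, $d_0=0.0115$, $d_c+r=0.007$, $D_c=4$, $Q=20$, $M=19$, $G=30$ and $C=0.2$. We place one cloud point $0.1$ m from the port, alongside the shaft, which gives $d\approx0.116$ rad. We take $\kappa=4$, so that $\mu_\kappa=4/3$.

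### 5.1. Published gains

Here $G\sqrt{2C/e}\approx11.5$, so (11) holds for all $\sigma\ge0.12$ rad/s.

For a concrete hand, take $\sigma=0.5$ and $\xi=0.9$. Then $z\approx1.364$, $K\approx192.6$, $D\approx13.32$, $f_\sigma\approx13.30$ and $f_x\approx-1086$. Let
$$\mathbf K_h=30\,\mathbf I,\qquad\mathbf B_h=\begin{bmatrix}10&-6\\-6&10\end{bmatrix}.$$
The characteristic polynomial is approximately
$$s^4+46.6s^3+760s^2-632s+6678,$$
with unstable roots near $0.63\pm2.80i$. The proof of statement 2 of Theorem 1 uses only an unstable slide, an isotropic spring and a damper with a nonzero off-diagonal entry. Thus, with this hand, the clearance oscillates forever from almost every initial state.

Now remove the term that was added to suppress oscillation, by setting $G=0$. The derivative of $\sigma(4+20e^{-19\sigma})$ is at least $4-20e^{-2}>0$. By Proposition 1 with $b=0$, every motion converges to the slide.

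### 5.2. Arbitrary redesign

Keep the inertia, the range and the free-space gain of [1], and require critical damping at all loads. Theorem 2 gives
$$\sigma\le0.0387\,(4+20e^{-19\sigma}),$$
which forces $\sigma<0.19$ rad/s. At higher speeds, no convex barrier and no scalar gain can be both critically damped at all loads and stable for all $4$-hands. In the configuration of Corollary 1, unequal diagonal gains enlarge the coefficient $0.0387$ by less than $3\%$.

## 6. Conclusions

A scalar gain that rises near a forbidden region gives the barrier a friction coefficient, and stable sliding for spring–damper hands of anisotropy $\kappa$ limits that coefficient to $2\sqrt\kappa/(\kappa-1)$. For two-angle RCM motions, this yields the trade-off (13), which is exact for $\zeta\ge1/\sqrt2$. For gains depending on position and speed and hands of bounded stiffness, it also yields the exact rebound bound of Theorem 3. Damping only along the repulsive torque removes both limits in this model.

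Stability of the optimal scalar designs is proved only locally. Their global behavior, and the possibly stricter limits imposed by anisotropic hand inertia, remain open.

## References

[1] T. Kastritsi, Z. Doulgeri, A passive admittance controller to enforce Remote Center of Motion and Tool Spatial constraints with application in hands-on surgical procedures, Robotics and Autonomous Systems (2022) 104073. arXiv:2202.10783.

[2] F. Ficuciello, L. Villani, B. Siciliano, Variable impedance control of redundant manipulators for intuitive human–robot physical interaction, IEEE Transactions on Robotics 31 (2015).

[3] T. Kastritsi, M. Lagomarsino, A. Ajoudani, Postural virtual fixtures for ergonomic physical interactions with supernumerary robotic bodies, arXiv:2601.22672 (2026).

[4] M. Mühlbauer, B. Weber, S. Calinon, F. Stulp, A. Albu-Schäffer, J. Silvério, A unified framework for probabilistic dynamic-, trajectory- and vision-based virtual fixtures, arXiv:2506.10239 (2025).

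[5] J. E. Colgate, N. Hogan, Robust control of dynamically interacting systems, International Journal of Control 48 (1988).

[6] D. Tebaldi, D. Onfiani, L. Biagiotti, On the analysis of stability, sensitivity and transparency in variable admittance control for pHRI enhanced by virtual fixtures, arXiv:2503.04414 (2025).

[7] T. Tsuji, Y. Kato, Stability analysis of admittance control using asymmetric stiffness matrix, arXiv:2306.11983 (2023).

[8] A. Klarbring, Examples of non-uniqueness and non-existence of solutions to quasistatic contact problems with friction, Ingenieur-Archiv 60 (1990).

[9] H. Cho, J. R. Barber, Stability of the three-dimensional Coulomb friction law, Proceedings of the Royal Society A 455 (1999).

[10] N. Hoffmann, M. Fischer, R. Allgaier, L. Gaul, A minimal model for studying properties of the mode-coupling type instability in friction induced oscillations, Mechanics Research Communications 29 (2002).

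[11] K. H. Hunt, F. R. E. Crossley, Coefficient of restitution interpreted as damping in vibroimpact, Journal of Applied Mechanics 42 (1975).

[12] T. J. Reid, Free vibration and hysteretic damping, Journal of the Royal Aeronautical Society 60 (1956).

[13] R. A. Horn, C. R. Johnson, Matrix Analysis, Cambridge University Press, 1985, Section 7.4.

[14] A. Pogromsky, T. Glad, H. Nijmeijer, On diffusion driven oscillations in coupled dynamical systems, International Journal of Bifurcation and Chaos 9 (1999).

[15] M. Shub, Global Stability of Dynamical Systems, Springer, 1987.
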